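# Worst-Case Strength of Valid Inequalities for the k Edge-Connected L-Hop-Constrained Network Design Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The k edge-connected L-hop-constrained network design problem asks for a cheapest subgraph in which each of $d$ demands is joined by $k$ edge-disjoint paths of at most $L$ edges. For $L\in\{2,3\}$ and one demand, the natural formulation is integral. For several demands, Diarrassouba and Mahjoub gave five classes of valid inequalities. We ask how much these, or other inequalities, can gain in the worst case.

Let $L=3$, let $k$ be unbounded, and fix any demand graph with $d\ge2$ edges and any $\varepsilon>0$. We show that the integrality gap is exactly $d$, which is the ratio obtained by serving each demand separately. On some $n$-node graphs, the gap remains at least $d-\varepsilon$ after adding the five classes and $n^{\Omega(1)}$ rounds of Chvátal–Gomory cuts, and every linear relaxation with ratio $d-\varepsilon$ needs $2^{n^{\Omega(1)}}$ inequalities. It is also NP-hard to achieve the ratio $d-\varepsilon$. In contrast, for $L=2$, simple graphs and $d\ge3$ disjoint demands, the gap is exactly $5/3$ for every $k\geq 2$.

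**Keywords.** Hop-constrained survivable network, edge-disjoint paths, integrality gap, Chvátal closure, extended formulation.

## 1 Introduction

Let $G=(V,E)$ be an undirected graph with costs $c\in\mathbb R_+^E$, and let $D$ be a set of $d$ distinct pairs of nodes $\{s_i,t_i\}$, called *demands*. An *$L$-$st$-path* is a path from $s$ to $t$ with at most $L$ edges. Given $k\ge2$, the *k edge-connected L-hop-constrained network design problem* (kHNDP) is to find a cheapest edge set containing $k$ edge-disjoint $L$-$s_it_i$-paths for every $i$. It models networks whose routes must remain short after $k-1$ link failures.

The case of one demand is well understood for $L\in\{2,3\}$. Huygens et al. [15] describe its polytope for $k=2$. Dahl et al. [6] do so for $L=2$ and any $k$, and Bendali et al. [3] for $L=3$ and any $k$.

For several demands, Huygens et al. [14] show that the problem with $k=2$ is NP-hard when $d$ is unbounded, and they introduce valid inequalities. Diarrassouba et al. [7] give four extended formulations, all with the same LP bound as the natural one. Diarrassouba and Mahjoub [8] (see also [9]) introduce five classes of inequalities for general $k$: hop-constrained partition, Steiner-SP-partition, double cut, triple path-cut and aggregated cut inequalities. For the first class they treat rooted and disjoint demands separately.

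Since each single-demand polytope is known, the purpose of these inequalities is to express the interaction between demands. Ignoring that interaction costs a factor of at most $d$. It is thus natural to ask *how far below $d$ valid inequalities can bring the integrality gap, and how this depends on the pattern of the demands*. We are not aware of earlier work on this question. Without hop constraints, the gap of the cut relaxation is at most 2 for every $d$ (Jain [16]). With two hops, the related 2-spanner relaxation has a logarithmic gap (Dinitz and Krauthgamer [10]).

We answer the question for $L=3$ when $k$ is unbounded. For every demand graph the gap is exactly $d$. It is not reduced by the five classes, by $n^{\Omega(1)}$ rounds of Chvátal–Gomory cuts, or by any relaxation of size $2^{n^{o(1)}}$. No polynomial algorithm has a smaller constant ratio unless P = NP (Theorem 4.1). This applies already to two demands with a common source. For $L=2$ and disjoint demands in simple graphs, we show that the gap is $3/2$ if $d=2$ and $5/3$ if $d\ge3$ (Theorem 5.1).

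The closest lower bounds concern other models. Cheriyan et al. [5] show that rooted arc-connectivity in digraphs is NP-hard with two terminals. For that problem and for rooted node-connectivity, Liao et al. [20] prove hardness $\Omega(d/\log d)$ unless NP = ZPP, and $\Omega(d)$ under a planted clique hypothesis. Khodaverdian et al. [17] prove hardness $d-\varepsilon$ for a Steiner problem in which each demand sees its own graph.

We borrow several ideas. The nested gadgets and the soundness argument of Section 4.2 adapt those of [17], which rest on Feige's multi-prover systems [11]. Blocking nodes by forced paths is the padding technique of [18, 5]. The passage from local distributions to Chvátal closures follows Singh and Talwar [23], and the transfer of LP size bounds is in the spirit of [2, 4]. What makes these tools apply here is a new graph transformation. It shows that undirected edge-disjoint paths of only three hops can simulate one long private path for each demand, whatever the demand graph.

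The paper is organized as follows. Section 2 defines the relaxations and Section 3 gives the graph transformation. Section 4 treats $L=3$ and Section 5 treats $L=2$.

We end this section with some notation. The nodes of the demands are the *terminals*, and we view $D$ as a simple graph on them, the *demand graph*. The demands are *rooted* if all the sources $s_i$ coincide, and *disjoint* if no two demands share a terminal. We write $\Gamma(v)$ for the set of neighbours of $v$, $x(F)$ for $\sum_{e\in F}x(e)$, and $\mathrm{opt}(c)$ for the optimal cost. The set of edges joining different classes of a partition $\pi$ is $\delta(\pi)$. A set $X\subseteq[0,1]^E$ is *monotone* if $x\in X$ and $x\le x'\le\mathbf 1$ imply $x'\in X$.

## 2 Relaxations of the kHNDP

### 2.1 The natural relaxation

Let $P_L(G,D)$ be the convex hull of the incidence vectors of the solutions. For $L\in\{2,3\}$, the *natural relaxation* $Q_L(G,D)$ is defined by $0\le x\le \mathbf 1$ and by the $st$-cut and $L$-$st$-path-cut inequalities of all the demands [8, Section 2.1]. Both polytopes are monotone. We only need the following description of $Q_L(G,D)$.

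**Theorem 2.1** [6, 3]. *For $L\in\{2,3\}$, the natural relaxation of a single demand is integral. Hence*
$$Q_L(G,D)=\bigcap_{i=1}^d P_L(G,\{s_i,t_i\}).\tag{2.1}$$

The *integrality gap* of a class of feasible instances is the supremum of $\mathrm{opt}(c)/\min\{cx: x\in Q_L(G,D)\}$ over those with $\mathrm{opt}(c)>0$. By (2.1), each demand alone has a solution whose cost is at most the LP value. The union of these $d$ solutions is feasible. So the gap is at most $d$, and solving the demands separately is a polynomial $d$-approximation.

### 2.2 A strengthened relaxation for L = 3

Suppose that the demands are rooted or disjoint. Let $\pi=(V_0,\dots,V_p)$ be a partition of $V$ such that $V_0$ contains all the sources and every other class contains a destination. The *hop-constrained partition inequality* of [8] is
$$x(\delta(\pi))\ge\left\lceil (k+\theta)p/2\right\rceil,\tag{2.2}$$
where $\theta=2/(k+1)$ for rooted demands and $\theta=k/(k+1)$ for disjoint demands.

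Let $R(G,D)$ be the set of points of $Q_3(G,D)\cap P_4(G,D)$ that satisfy all the inequalities (2.2), when these are defined. Thus $R(G,D)$ also incorporates every inequality that is valid for four hops. It is a monotone polytope.

The *Chvátal closure* of a rational polytope $Q$ consists of its points that satisfy $ax\ge b$ whenever $a$ and $b$ are integral and $ax>b-1$ holds on $Q$. We write $Q^{(t)}$ for the result of $t$ successive closures.

**Lemma 2.2.** *Every $x\in R(G,D)^{(1)}$ satisfies the hop-constrained partition, Steiner-SP-partition, double cut and triple path-cut inequalities of [8]. Moreover, $x$ extends to fractional solutions of the aggregated and separated cut formulations that satisfy the aggregated cut inequalities.*

**Proof.** The Steiner-SP-partition inequalities are valid for every hop limit, so they hold on $P_4(G,D)$. The double cut and triple path-cut inequalities are obtained in [8] by one rounding step from the constraints of $Q_3(G,D)$.

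In the two extended formulations, put $y(a)=x(e)$ if the arc $a$ corresponds to the edge $e$, and $y(a)=1$ for the other arcs. After this substitution, each constraint is valid for some $P_3(G,\{s_i,t_i\})$, because edge-disjoint 3-paths correspond to arc-disjoint dipaths. By (2.1), it is valid for $Q_3(G,D)$. The aggregated cut inequalities come from these constraints by one rounding step, and the substitution has integer coefficients. Hence they hold on $R(G,D)^{(1)}$. □

## 3 Graph transformation

Let $J$ be a finite set of *items*. A *read-once formula* on $J$ is an expression built with $\wedge$ and $\vee$ in which every item occurs exactly once. A set $S\subseteq J$ *satisfies* the formula if it is true when exactly the items of $S$ are true.

### 3.1 Construction

Given a demand graph $D$ and read-once formulas $f_1,\dots,f_d$ on $J$, we build a graph $G$ in three steps.

*Step 1.* For each item $j$, create an edge $a_jb_j$, which we identify with $j$. The nodes $a_j$ and $b_j$ are called *shared*.

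For each $i$, build from $f_i$ a graph $H_i$ with two poles $\alpha_i,\omega_i$. An occurrence of $j$ becomes a path $(u,a_j,b_j,v)$ whose poles $u,v$ are new nodes. The operation $\wedge$ becomes series composition and $\vee$ becomes parallel composition. The nodes of $H_i$ that are not shared are *private* to $i$. Let $H$ be the union of the $H_i$.

Each $H_i$ is an induced subgraph of $H$. By induction on the formula, an edge set $F\supseteq E(H)\setminus J$ contains an $\alpha_i\omega_i$-path of $H_i$ if and only if $F\cap J$ satisfies $f_i$.

*Step 2.* Add the terminals to $H$, and form three kinds of *blocks*.

- Each shared node $u$ is a block $\{u\}$. Join $u$ to all the terminals.
- Each node $u\ne\alpha_i,\omega_i$ private to $i$ gives a block $\{u,u^\circ\}$, where $u^\circ$ is a new node. Join $u$ to $s_i$, $t_i$ and $u^\circ$. Join $u^\circ$ to all the terminals other than $s_i,t_i$.
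- Each $i$ gives a block $B_i=\{\alpha_i,g_i,\omega_i\}$, where $g_i$ is a new node. Add the path $(s_i,\alpha_i,g_i,\omega_i,t_i)$. Join $g_i$ to all the terminals other than $s_i,t_i$.

The nodes $u^\circ$ and $g_i$ are called *auxiliary*. Let $k$ be the number of blocks. Every terminal now has exactly one neighbour in each block and no other neighbour.

*Step 3.* For each $i$, add $k$ paths of length 4 between $s_i$ and $t_i$, all with new inner nodes.

The resulting graph $G=(V,E)$ is simple and has $O(d^2|J|)$ nodes. The edges of $E\setminus J$ are called *free*.

**Lemma 3.1.**

*i) An edge set $F\supseteq E\setminus J$ contains $k$ edge-disjoint 3-$s_it_i$-paths if and only if $F\cap J$ satisfies $f_i$.*

*ii) Every point of $Q_3(G,D)$ that equals 1 on the free edges belongs to $R(G,D)$.*

**Proof.** i) Write $s=s_i$ and $t=t_i$. No 3-$st$-path uses an edge of Step 3, so we ignore these edges. Terminals are pairwise non-adjacent, so no 3-$st$-path has a terminal as an inner node.

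Suppose that $F\cap J$ satisfies $f_i$, and let $\alpha_i=u_0,\dots,u_m=\omega_i$ be a path of $H_i$ contained in $F$. Its inner nodes are adjacent to both $s$ and $t$. The $m$ paths
$$(s,u_l,u_{l+1},t),\qquad l=0,\dots,m-1,$$
use exactly the edges from $s$ and $t$ to the $m$ blocks met by $u_0,\dots,u_m$.

In any other block, the neighbours of $s$ and $t$ are equal or are joined by an edge of that block. Indeed, the only other possibility is that they are $\alpha_j$ and $\omega_j$, which forces $\{s,t\}=\{s_j,t_j\}$ and so $j=i$. Each of the other $k-m$ blocks therefore provides one more path. These $k$ paths are edge-disjoint.

Conversely, suppose that $F$ contains $k$ edge-disjoint 3-$st$-paths. They use all the edges at $s$ and at $t$. So they define a bijection $\varphi:\Gamma(s)\to\Gamma(t)$ such that, for every $u$, either $\varphi(u)=u$ or $u\varphi(u)\in F$. Let $C=\Gamma(s)\cap\Gamma(t)$.

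Consider a block other than $B_i$ in which $s$ and $t$ have different neighbours. One of these two nodes is an auxiliary node $w\notin C$. The other is the only neighbour of $w$ in $\Gamma(s)\cup\Gamma(t)$. Hence $\varphi$ matches the two nodes with each other. Removing all such pairs, we see that $\varphi$ restricts to a bijection
$$C\cup\{\alpha_i\}\longrightarrow C\cup\{\omega_i\}.$$

Since $\alpha_i$ is not in the image, the sequence $\alpha_i,\varphi(\alpha_i),\varphi^2(\alpha_i),\dots$ has no repetition and ends at $\omega_i$. It is a path of $F$ with inner nodes in $C$. An auxiliary node of $C$ has no neighbour in $\Gamma(s)\cup\Gamma(t)$, so it is not on this path. Every other node of $C$ is shared or private to $i$. Thus the path lies in $H_i$, and $F\cap J$ satisfies $f_i$.

ii) The paths of Step 3 form a solution for $L=4$, so the point lies in $P_4(G,D)$ by monotonicity. A partition as in (2.2) separates at least $p$ demands. The paths of Step 3 for these demands contribute at least $kp$ to $x(\delta(\pi))$, and $kp\ge\lceil(k+\theta)p/2\rceil$. □

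### 3.2 An explicit family of instances

**Proposition 3.2.** *For $L=3$, unbounded $k$ and any demand graph with $d$ edges, the integrality gap is exactly $d$.*

**Proof.** Let $q\ge d$ be a prime and let $J=\mathbb F_q^2$ be the affine plane. Let $f_i$ state that all the points of some line of slope $i$ are chosen. The $q$ lines of slope $i$ partition $J$, so $f_i$ is read-once. Give cost 1 to the items and cost 0 to the free edges.

Let $x$ equal $1/q$ on $J$ and 1 elsewhere. By Lemma 3.1, $x$ is for each $i$ the average of $q$ solutions for demand $i$. Hence $x\in Q_3(G,D)$, and $cx=q$.

On the other hand, every solution contains $d$ lines of distinct slopes, and any two of them meet in one point. So $\mathrm{opt}(c)\ge dq-\binom d2$. The ratio tends to $d$ as $q\to\infty$, and the upper bound $d$ was given in Section 2.1. □

Step 3 is not needed in this proof. Omitting it and taking $q\le2d$, we get $O(d^3)$ nodes and a ratio above $d/2$. Thus the gap can be $\Omega(|V|^{1/3})$, even for rooted demands.

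## 4 Strengthened relaxations and algorithms for L = 3

Our main result is that the ratio $d$ persists far beyond the natural relaxation. The *size* of a polyhedron is the least number of inequalities in a linear description of it, additional variables being allowed.

**Theorem 4.1.** *Let $L=3$. Fix a demand graph $D$ with $d\ge2$ edges and a number $0<\varepsilon<1$. There is $\gamma>0$ such that, for infinitely many $n$, some simple $n$-node graph $G$ and some $k$ have the following two properties.*

*i) There is $c\ge0$ such that $\mathrm{opt}(c)>0$ and, for all $t\le n^\gamma$,*
$$\mathrm{opt}(c)\ \ge\ (d-\varepsilon)\min\{cx: x\in R(G,D)^{(t)}\}.$$

*ii) Let $Q\supseteq P_3(G,D)$ be a polyhedron such that $\mathrm{opt}(c)\le(d-\varepsilon)\inf\{cx:x\in Q\}$ for all $c\ge0$. Then $Q$ has size at least $2^{n^\gamma}$.*

*Moreover:*

*iii) When $k$ is part of the input, it is NP-hard to approximate the kHNDP with demand graph $D$ within $d-\varepsilon$.*

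By Lemma 2.2, part i) covers all five classes of [8]. The theorem is proved in Sections 4.3–4.5, after two preparatory subsections.

### 4.1 Results on parity equations

An *equation* on $N$ Boolean variables has the form $z_a+z_b+z_{c}\equiv0$ or $z_a+z_b+z_c\equiv 1 \pmod 2$. A *system* $I$ is a finite nonempty list of equations. We write $p_I(\psi)$ for the relative frequency of the equation $\psi$ in $I$.

For $z\in\{0,1\}^N$, let $y^z(\psi)=1$ if $z$ satisfies $\psi$, and $y^z(\psi)=0$ otherwise. The *value* of $I$ is $\mathrm{val}(I)=\max_z\,p_I\cdot y^z$. We use the following four published results.

**(A)** (Håstad [13].) For every $0<\eta<1/4$, it is NP-hard to distinguish $\mathrm{val}(I)\ge1-\eta$ from $\mathrm{val}(I)\le3/4$.

**(B)** (Grigoriev [12], Schoenebeck [22].) There is $\beta>0$ such that, for all large $N$, some system $I$ with $\mathrm{val}(I)\le3/4$ has the following property. For the sets $U$ of at most $\beta N$ variables, there are probability distributions $\mu_U$ on $\{0,1\}^U$ that agree on common marginals. Under $\mu_U$, every equation of $I$ whose variables lie in $U$ holds with probability 1.

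**(C)** (Kothari, Meka and Raghavendra [19, Theorem 1.2], applied to (B).) For every $0<\eta<1/4$ there is $\gamma_0>0$ such that the following holds for infinitely many $N$. Suppose that a polytope $Y$ contains all the vectors $y^z$, and that $p_I\cdot y\le1-\eta$ whenever $y\in Y$ and $\mathrm{val}(I)\le3/4$. Then $Y$ has size at least $2^{N^{\gamma_0}}$.

**(D)** (Raz [21].) For every $\delta>0$ there is $r$ with the following property. If a two-player one-round game has at most 8 answers per question and value at most $11/12$, then its $r$-fold parallel repetition has value at most $\delta$.

The game attached to $I$ is the usual one. Draw an equation $\psi$ according to $p_I$, and then one of its variables $v$ uniformly. Let $p_I(\psi,v)$ be the probability of this *question pair*. The first player receives $\psi$ and assigns values to its variables. The second receives $v$ and assigns a value to it. The answers are *accepted* if the first satisfies $\psi$ and the two agree on $v$.

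If $\mathrm{val}(I)\le3/4$, the game has value at most $11/12$. Indeed, the second player's strategy is an assignment, which violates $\psi$ with probability at least $1/4$. In that case the answers are rejected for at least one of the at most three choices of $v$.

### 4.2 The instances

Choose $\delta>0$ with $d\binom d2\delta\le\varepsilon/2$, and take $r$ from (D). Put
$$M=r\binom d2,\qquad \kappa=\frac{d-\varepsilon/2}{d-\varepsilon}>1.$$
These constants do not depend on $N$.

A *test* $h$ is a list of $M$ question pairs $(\psi,v)$, where $\psi$ is any equation on $N$ variables and $v$ is a variable of $\psi$. There are $d$ players, and $r$ positions of the list are reserved for each pair $i<j$. In such a position, player $i$ receives $\psi$ and player $j$ receives $v$. The list $h_i$ of the questions received by player $i$ is its *view*. A *reply* to a view is a list of answers to its questions.

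The items are the pairs $(h,\tau)$, where $h$ is a test, $\tau=(\tau_1,\dots,\tau_d)$, and $\tau_i$ is a reply to $h_i$. An item is *good* if its answers are accepted in all $M$ positions, and *bad* otherwise. Each test has at most $16^M$ items. Define
$$f_i=\bigwedge_{q}\ \bigvee_{\sigma}\ \bigwedge_{h:\,h_i=q}\ \bigvee_{\tau:\,\tau_i=\sigma}(h,\tau),\tag{4.1}$$
where $q$ runs over the views of player $i$ and $\sigma$ over the replies to $q$. This formula is read-once.

Let $G$ and $k$ be obtained from $f_1,\dots,f_d$ as in Section 3.1. The graph $G$ has $n=N^{O(1)}$ nodes and does not depend on any system.

A system $I$ determines the costs $c_I$. Let $w(h)$ be the product of $p_I(\psi,v)$ over the positions of $h$, so that $\sum_hw(h)=1$. A good item $(h,\tau)$ costs $w(h)$, a bad one costs $d\,w(h)$, and free edges cost 0.

**Lemma 4.2.** *If $\mathrm{val}(I)\le3/4$, then $\mathrm{opt}(c_I)\ge d-\varepsilon/2$.*

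**Proof.** Let $F$ be a solution. We may assume that it contains the free edges. By Lemma 3.1 and (4.1), each player $i$ has a reply $\sigma_i(q)$ to each view $q$ with the following property: for every test $h$, the set $F$ contains an item $(h,\tau^i)$ with $\tau^i_i=\sigma_i(h_i)$.

Say that a pair $i<j$ *wins* $h$ if the answers in $\sigma_i(h_i)$ and $\sigma_j(h_j)$ are accepted in the $r$ positions reserved for this pair. Draw $h$ according to $w$. Once the other positions are fixed, $\sigma_i$ and $\sigma_j$ are strategies for the $r$-fold repeated game. By (D), the pair wins with probability at most $\delta$.

Suppose that no pair wins $h$. If one of the items $(h,\tau^i)$ is bad, it costs $d\,w(h)$. If they are all good, they are pairwise distinct, since $\tau^i=\tau^j$ would make the pair $i,j$ win. In both cases the items of $h$ in $F$ cost at least $d\,w(h)$. Hence
$$c_I(F)\ge d\left(1-\binom d2\delta\right)\ge d-\varepsilon/2.\qquad\square$$

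An assignment $z\in\{0,1\}^N$ answers every question, and so it defines one item $(h,\tau^z(h))$ for each test $h$. This item is good exactly when $z$ satisfies the equations $\psi_1(h),\dots,\psi_M(h)$ of $h$. Let $x^z$ be the incidence vector of these items and of the free edges. The items satisfy every $f_i$, so $x^z$ is a solution, and $x^z\in R(G,D)$ by Lemma 3.1.

For every test $h$, the pair $(x,y)=(x^z,y^z)$ satisfies
$$\sum_\tau x(h,\tau)=1,\qquad \sum_{\tau:\,(h,\tau)\text{ bad}}x(h,\tau)\le\sum_{l=1}^M\bigl(1-y(\psi_l(h))\bigr).\tag{4.2}$$
Multiplying by $w(h)$ and summing over $h$, we see that any pair $(x,y)$ satisfying (4.2) for all $h$ has
$$c_Ix\le1+(d-1)M\,(1-p_I\cdot y).\tag{4.3}$$

### 4.3 Proof of Theorem 4.1 for Chvátal closures

We first give a general lemma, a version of the argument of [23] for monotone polytopes.

**Lemma 4.3.** *Let $Q\subseteq[0,1]^E$ be a monotone rational polytope, $\bar x\in Q$, $m\ge1$ and $0<\rho<1$. Suppose that, on every set of at most $m$ coordinates, $\bar x$ agrees with some point of the integer hull of $Q$. Then, for every $c\ge0$ and every integer $t\le\rho m$,*
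$$\min\{cx:x\in Q^{(t)}\}\le\frac{c\bar x}{1-\rho}+\frac{t\,c(E)}{\rho m}.$$

**Proof.** Let $u(e)=1-\bar x(e)$ if this number is at least $\rho$, and $u(e)=0$ otherwise. For $0\le t\le\rho m$, put
$$x^t=\mathbf 1-\Bigl(1-\frac t{\rho m}\Bigr)u .$$
Then $\bar x\le x^t\le \mathbf 1$ and $x^0\le\bar x/(1-\rho)$. So $cx^t$ is at most the stated bound.

We show by induction that the box $X_t=\{x:x^t\le x\le\mathbf 1\}$ lies in $Q^{(t)}$. For $t=0$ this follows from monotonicity.

Assume that $X_t\subseteq Q^{(t)}$ and $t+1\le\rho m$. Let $a,b$ be integral with $ax>b-1$ on $Q^{(t)}$, and put $S=\{e:a(e)>0,\ u(e)>0\}$. The minimum of $ax$ on $X_{t+1}$ is attained at the point $x'$ that equals $x^{t+1}$ on $S$ and 1 elsewhere. Since $X_{t+1}\subseteq X_t$, it suffices to show that $ax'\ge b$.

If $|S|\le m$, some point of the integer hull agrees with $\bar x$ on $S$, and it is therefore at most $x'$. The integer hull of a monotone polytope is monotone, so it contains $x'$. Hence $ax'\ge b$.

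If $|S|>m$, let $x''\in X_t$ equal $x^t$ on $S$ and 1 elsewhere. As $a(e)\ge1$ and $u(e)\ge\rho$ on $S$,
$$ax'=ax''+\frac1{\rho m}\sum_{e\in S}a(e)u(e)>(b-1)+1=b.\qquad\square$$

Now let $N$ be large, and take $I$ and the distributions $\mu_U$ from (B). Let $U(h)$ be the set of the at most $3M$ variables of the test $h$. Put $\bar x=1$ on the free edges, and
$$\bar x(h,\tau)=\Pr_{z\sim\mu_{U(h)}}[\tau^z(h)=\tau].$$
We check three properties of $\bar x$.

*We have $c_I\bar x=1$.* If $w(h)>0$, all the equations of $h$ belong to $I$. So only good items of $h$ have a positive value, and these values sum to 1.

*We have $\bar x\in R(G,D)$.* Fix $i$. Under $\mu_{U(h)}$, the law of the reply $\tau_i^z(h)$ depends only on the view $h_i$, because marginals agree. For each view $q$, draw a reply $\sigma(q)$ from this law. Then, for each test $h$, draw $\tau$ from $\bar x(h,\cdot)$ conditioned on $\tau_i=\sigma(h_i)$.

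The items drawn always satisfy $f_i$, and $(h,\tau)$ is drawn with probability $\bar x(h,\tau)$. By Lemma 3.1 i), $\bar x\in P_3(G,\{s_i,t_i\})$. As $i$ is arbitrary, (2.1) and Lemma 3.1 ii) give $\bar x\in R(G,D)$.

*The hypothesis of Lemma 4.3 holds with $m=\lfloor\beta N/(3M)\rfloor$.* The tests of any $m$ items involve a set $U$ of at most $\beta N$ variables. Draw $z$ from $\mu_U$ and set the other variables to 0. The expectation of $x^z$ lies in the integer hull of $R(G,D)$. It agrees with $\bar x$ on these items and on the free edges.

Finally, $c_I(E)\le d\,16^M$. Choose $0<\rho<1$ with $\rho+1/(1-\rho)<\kappa$. By Lemma 4.3,
$$\min\{c_Ix:x\in R(G,D)^{(t)}\}<\kappa\qquad\text{for all } t\le\frac{\rho^2m}{d\,16^M}.$$
This range of $t$ is $\Omega(N)=n^{\Omega(1)}$. By Lemma 4.2, $\mathrm{opt}(c_I)\ge d-\varepsilon/2=(d-\varepsilon)\kappa$. This proves i) for every large $N$. □

### 4.4 Proof of Theorem 4.1 for extended formulations

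Let $Q$ be as in ii), and let $\xi$ be its size. Let $Y$ be the set of vectors $y$, with entries in $[0,1]$ indexed by the equations, for which some $x\in Q$ satisfies (4.2) for all $h$. Then $Y$ is a polytope of size at most $\xi+N^{O(1)}$, and it contains every $y^z$.

Let $\mathrm{val}(I)\le3/4$, let $y\in Y$, and let $x\in Q$ be a corresponding point. By Lemma 4.2 and the assumption on $Q$,
$$c_Ix\ge\frac{\mathrm{opt}(c_I)}{d-\varepsilon}\ge\kappa .$$
Together with (4.3), this gives $p_I\cdot y\le1-\eta$, where
$$\eta=\min\left\{\frac15,\ \frac{\kappa-1}{2(d-1)M}\right\}.\tag{4.4}$$
By (C), $\xi\ge2^{N^{\gamma_0}}-N^{O(1)}$ for infinitely many $N$. Since $n=N^{O(1)}$, part ii) follows for a suitable $\gamma>0$. □

### 4.5 Proof of Theorem 4.1 for algorithms

The instance $(G,k,c_I)$ is computed from $I$ in polynomial time. Take $\eta$ as in (4.4).

If $\mathrm{val}(I)\ge1-\eta$, then (4.3), applied to $(x^z,y^z)$ for an optimal $z$, gives $\mathrm{opt}(c_I)<\kappa$. A $(d-\varepsilon)$-approximate solution then costs less than $d-\varepsilon/2$. If $\mathrm{val}(I)\le3/4$, every solution costs at least $d-\varepsilon/2$ by Lemma 4.2. So a $(d-\varepsilon)$-approximation decides the NP-hard problem (A). □

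## 5 Disjoint demands and L = 2

With two hops and disjoint demands, an edge can serve at most two demands, and the gap is an absolute constant.

**Theorem 5.1.** *Let $L=2$ and $k\ge2$. For simple graphs with $d$ disjoint demands, the integrality gap is $3/2$ if $d=2$, and $5/3$ if $d\ge3$.*

Let $\mathcal P_i$ be the set of 2-$s_it_i$-paths. Since $G$ is simple, the paths of $\mathcal P_i$ are pairwise edge-disjoint. Each of their edges has an end in $\{s_i,t_i\}$. So an edge lies on at most two paths of $\bigcup_i\mathcal P_i$. If it lies on two, we call it *common* and denote these paths by $P_e$ and $P'_e$.

A common edge joins terminals of two different demands. Colour it red if it joins two sources or two destinations, and blue otherwise. Every path then contains at most one common edge of each colour.

### 5.1 A rounding lemma

Let $E_1$ be one colour class. Let $Z$ be the polytope of the pairs $(y,w)$ such that
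$$y(\mathcal P_i)=k\ \ (1\le i\le d),\qquad 0\le y\le\mathbf 1,\qquad 0\le w(e)\le\min\{y(P_e),y(P'_e)\}\ \ (e\in E_1).$$
Put $\lambda=1$ if $d=2$, and $\lambda=2/3$ if $d\ge3$. The proof of the next lemma follows the classical half-integrality argument for fractional matchings [1].

**Lemma 5.2.** *For every $(y,w)\in Z$, there is a random choice of $k$ paths from each $\mathcal P_i$ with the following properties. Each path $P$ is chosen with probability $y(P)$. For each $e\in E_1$, both $P_e$ and $P_e'$ are chosen with probability at least $\lambda w(e)$.*

**Proof.** By convexity, we may assume that $(y,w)$ is a vertex of $Z$. Then each $w(e)$ equals 0 or $\min\{y(P_e),y(P'_e)\}$.

Form a multigraph on the demands that have a fractional path. Each $e\in E_1$ with $0<y(P_e)=y(P'_e)<1$ gives a *link* between the two demands concerned. Every other fractional path gives a *half-link* at its demand.

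The incidence vectors of the links and half-links are linearly independent. Otherwise we could move $y$ slightly in both directions along a dependence, moving the two paths of each link together. Each $w(e)$ would stay equal to 0 or to the minimum, which changes affinely under such a move. Then $(y,w)$ would not be a vertex.

Hence there are at most as many links and half-links as there are nodes in the multigraph. But each node has at least two fractional paths, because $k$ is an integer. It follows that there is no half-link and that each node lies on exactly two links.

So the multigraph is a disjoint union of cycles. They are odd, by linear independence, and they have length at least 3, since there are no loops. The two fractional values at each node sum to 1, so they all equal $1/2$. If $d=2$ there is no such cycle, $y$ is integral, and we are done.

Otherwise, choose all the paths with $y(P)=1$. On each cycle, of length $\ell$ say, pick a node uniformly at random and choose one of its two fractional paths uniformly. The remaining $\ell-1$ nodes are perfectly matched by links of the cycle. Choose both paths of each of these links.

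A given link is in the matching with probability $(\ell-1)/(2\ell)$, which is at least $\frac13=\frac23\cdot\frac12$. A given fractional path is chosen with probability $(\ell-1)/(2\ell)+1/(2\ell)=1/2$. If $e\in E_1$ is not a link, then $y(P_e)$ and $y(P'_e)$ are integers and the claim is clear. □

### 5.2 Proof of Theorem 5.1

*Upper bound.* Let $x\in Q_2(G,D)$. The function $\sum_{P\in\mathcal P_i}\min_{e\in P}x(e)$ is concave, and it is at least $k$ at every solution for demand $i$. By (2.1), it is at least $k$ at $x$. So there is $y\ge0$ with $y(\mathcal P_i)=k$ for all $i$ and $y(P)\le x(e)$ whenever $e\in P$.

For each common edge $e$, put $w(e)=\min\{y(P_e),y(P'_e)\}$. Let
$$A=\sum_Pc(P)y(P),\qquad B=\sum_{e\text{ common}}c(e)w(e).$$
Then $B\le cx$. Moreover,
$$A-B=\sum_ec(e)\max_{P\ni e}y(P)\le cx,$$
where the sum is over the edges that lie on some path.

Let $E_1$ be a colour class that carries at least half of $B$, and apply Lemma 5.2. The union of the chosen paths is a solution. An edge lying on two chosen paths is paid for only once, so the expected cost is at most
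$$A-\frac\lambda2B=(A-B)+\Bigl(1-\frac\lambda2\Bigr)B\le\Bigl(2-\frac\lambda2\Bigr)cx .$$
The factor is $3/2$ for $d=2$ and $5/3$ for $d\ge3$.

*Lower bound.* Let $m=\min\{d,3\}$. Among the first $m$ demands, join any two terminals of different demands by an edge of cost 1. Give each of these demands $k-1$ paths of length 2 and cost 0 through new nodes. Give every other demand $k$ such paths.

Each of the first $m$ demands has $2(m-1)$ further 2-paths, made of edges of cost 1, and it needs one of them. By (2.1), the vector equal to $1/(2(m-1))$ on the $2m(m-1)$ edges of cost 1, and to 1 elsewhere, lies in $Q_2(G,D)$. It costs $m$.

A solution contains one path of cost 2 for each of these $m$ demands. The paths of demands $i$ and $j$ share at most one edge, and they do so only if each passes through a terminal of the other demand. As $m\le3$, this happens for at most one pair. So $\mathrm{opt}(c)\ge2m-1$, and the ratio is at least $3/2$ for $m=2$ and $5/3$ for $m=3$. □

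## 6 Concluding remarks

We have determined the integrality gap of the natural relaxation for $L=3$ and every demand graph when $k$ is unbounded, and for $L=2$ and disjoint demands in simple graphs. By [7], the same values hold for the four extended formulations. For $L=3$, the separated flow formulation, which has polynomial size and treats the demands independently, thus has the best worst-case ratio of any linear relaxation of polynomial size. This is a worst-case statement, and it does not conflict with the usefulness of the inequalities of [8] on practical instances.

Both hypotheses of Theorem 4.1 are needed. If $k$ and $D$ are fixed, the candidate systems of paths can be enumerated in polynomial time. If $L=2$, $D$ is fixed and $G$ is simple, one can choose the edges between terminals and then process the other nodes one at a time, recording up to $k$ the number of paths obtained by each demand. This is a shortest path problem in an acyclic digraph of size $O(|V|(k+1)^d)$, so it gives a polynomial algorithm and a compact exact formulation. For a fixed demand graph with at least two demands, the difficulty therefore begins exactly at three hops.

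Two questions remain open. We do not know the least $k$, as a function of $d$, for which the gap at $L=3$ reaches $d/2$. Nor do we know the best approximation ratio for $L=2$ and an unbounded number of disjoint demands.
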